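# Maximum Likelihood in Gaussian Covariance Graph Models: NP-Hardness and Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance graph model prescribes which entries of a Gaussian covariance matrix are zero. Its likelihood is not concave, and the standard fitting algorithms guarantee only stationary points. We show that computing the maximum likelihood estimate is NP-hard, even when the graph is a path and the sample covariance is well conditioned. On graphs of maximum degree five with $p$ variables, it is NP-hard to approximate the log-likelihood per observation within $cp$, for an absolute constant $c>0$. On general graphs we determine the exponent of the best approximation ratio. A convex program approximates the minimum Kullback–Leibler divergence within a factor $5p$, while a factor $p^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. These results carry over to agnostic proper learning, and they imply hardness for ancestral graph models and seemingly unrelated regressions.

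## 1 Introduction

Fitting a Gaussian distribution under given independence constraints is one of the oldest tasks in graphical modeling. Conditional independence constraints place zeros in the inverse covariance matrix. Maximum likelihood is then a convex program for every graph [6], and on a tree it has a closed form.

Marginal independence constraints place zeros in the covariance matrix itself. The resulting families are called covariance graph models, or bidirected graph models [5, 16]. They describe variables whose dependence comes from hidden common causes, and they include banded covariance matrices. They are also building blocks of the mixed graph models used in causal inference [17].

The log-likelihood of a covariance graph model is not concave. Iterative fitting methods go back to Anderson [2], but none is known to reach the global maximum in polynomial time. The likelihood can have several modes [9]. This alone does not imply hardness, since many multimodal problems are tractable. To our knowledge, the complexity of the problem has remained open. In this paper we settle it, for both exact and approximate computation.

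### Summary of Contributions

We measure fit by the Kullback–Leibler (KL) divergence from the empirical Gaussian to the model. Our results cover three regimes.

| Graph | Sample covariance | NP-hard task |
|---|---|---|
| Path | Eigenvalues in $[1/3,8]$ | Solving to a given number of bits (Theorem 1) |
| Maximum degree 5 | Eigenvalues in $[1/3,8]$ | Additive error $cp$ (Theorem 2) |
| Arbitrary | Positive definite | Ratio $p^{1-\epsilon}$ (Theorem 4) |

The last bound has the optimal exponent, since a semidefinite program achieves ratio $5p$ (Theorem 3). We deduce a gap between statistics and computation. With polynomially many samples, covariance graph models can be learned agnostically and properly with a factor close to one. In polynomial time the best factor is $p^{1\pm o(1)}$, unless NP = RP.

### 1.1 Related Works

**Algorithms for Covariance Graphs:** Iterative conditional fitting [8, 4] never decreases the likelihood, and its limit points solve the likelihood equations. It extends to path diagrams [7]. Graphical reductions give closed forms in special cases [10]. Homotopy methods compute all critical points of small models [18]. Kauermann [16] minimizes the divergence with its arguments reversed, which is convex but yields a different estimator.

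**Geometry of the Likelihood:** The closest works to ours are [9] and [22]. Drton and Richardson [9] found multiple modes in a bivariate seemingly unrelated regression, which corresponds to a four-node chain. Our basic gadget is a symmetric instance of their model. Zwiernik, Uhler and Richards [22] proved that the log-likelihood is concave on $\{0\prec\Sigma\prec 2S\}$, where $S$ is the sample covariance. They also showed that this region contains the maximizer with high probability when the model is correct and the sample is large. Our results concern inputs that need not come from the model.

**Rank Minimization and Moments:** The log-determinant is a standard surrogate for rank [12], and positive semidefinite completion with a rank constraint is NP-hard [11]. Theorem 4 uses the connection with rank, but needs a nearly linear rank gap that survives perturbation. We obtain one from a truncated moment problem. Comparing measures with equal moments by polynomial interpolation is a classical technique; see [20] for its use in learning mixtures.

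## 2 Preliminaries and Problem Statement

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural. For a graph $F$, $|F|$ is its number of edges and $\mathrm{mc}(F)$ is the size of its maximum cut.

### 2.1 Covariance Graph Models

For a graph $G$ on $\{1,\dots,p\}$, let
$$\mathcal P(G)=\{\Sigma\succ0:\ \Sigma_{ij}=0\text{ for all distinct non-adjacent }i,j\}.$$
Given $S\succ0$, define
$$f(S,\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad D(S,\Sigma)=f(S,\Sigma)-\log\det S-p .$$
Then $D(S,\Sigma)=2\,\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\Sigma)\big)$. If $S$ is the sample covariance of $n$ zero-mean observations, the log-likelihood is $-\frac n2D(S,\Sigma)$ plus a term that does not depend on $\Sigma$. A maximum likelihood estimate (MLE) is therefore a matrix attaining
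$$\mathrm{OPT}(S,G)=\min_{\Sigma\in\mathcal P(G)}D(S,\Sigma).$$
The quantity $n\cdot\mathrm{OPT}(S,G)$ is the usual deviance of the model.

### 2.2 Problem Statement

**Fitting Problem:** Given $G$ and a rational matrix $S\succ0$, find a rational $\Sigma\in\mathcal P(G)$ with $D(S,\Sigma)$ close to $\mathrm{OPT}(S,G)$.

**Definition 1 (Approximation Guarantees).** A solution $\Sigma$ has *additive error* $\eta$ if $D(S,\Sigma)\le \mathrm{OPT}(S,G)+\eta$. It has *ratio* $\alpha$ if $D(S,\Sigma)\le\alpha\,\mathrm{OPT}(S,G)$.

Running time is measured in the bit length of the input. We call a task NP-hard if a polynomial-time algorithm for it would imply P = NP. Since $D(S,\Sigma)$ can be evaluated to $k$ bits in time polynomial in $k$ and the input length, it suffices to prove hardness of estimating $\mathrm{OPT}$.

## 3 Analysis on Sparse Graphs

### 3.1 Example of a Four-Node Chain with Two Maximizers

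Consider the chain $X_1-Y_1-Y_2-X_2$, with the variables in this order, and the matrices
$$S_\square=\begin{pmatrix}1&0&2&0\\0&7&0&2\\2&0&7&0\\0&2&0&1\end{pmatrix},\qquad
\Sigma^{\pm}=\begin{pmatrix}1&\pm1&0&0\\ \pm1&9&\mp4&0\\0&\mp4&9&\pm1\\0&0&\pm1&1\end{pmatrix}.$$
The eigenvalues of $S_\square$ are $4\pm\sqrt{13}$, which lie in $(0.39,7.61)$. Lemma 3 shows that $\Sigma^+$ and $\Sigma^-$ are its only MLEs. Changing the signs of $Y_1$ and $X_2$ fixes $S_\square$ and exchanges the two estimates. We call this instance a *switch*.

### 3.2 Main Results

**Theorem 1 (Tridiagonal Covariance).** Given a rational $S$ with $\frac13I\preceq S\preceq8I$ and a rational $\eta>0$ written in binary, it is NP-hard to fit the path graph with additive error $\eta$.

*Proof:* See Appendix C. □

**Theorem 2 (Constant Error per Variable).** There is an absolute constant $c>0$ such that fitting with additive error $cp$ is NP-hard. This holds even when $G$ has maximum degree five, $\frac13I\preceq S\preceq8I$, and the entries of $S$ lie in a fixed finite set.

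*Proof:* See Appendix D. □

**Remarks:**

1. **Role of the graph:** Theorem 1 rules out exact polynomial-time algorithms based on bounded treewidth or bounded bandwidth, unless P = NP.
2. **Role of precision:** The proof of Theorem 1 takes $\eta$ exponentially small. Theorem 2 uses only numbers of constant size. It therefore gives strong NP-hardness.

## 4 Analysis on General Graphs

### 4.1 A Convex Program

We approximate the MLE by the member of the model that is best conditioned relative to $S$:
$$\min_{\Sigma,\rho}\ \rho\qquad\text{s.t.}\quad S\preceq\Sigma\preceq\rho S,\quad \Sigma_{ij}=0\ \text{ for all distinct non-adjacent } i,j. \tag{1}$$

### 4.2 Guarantees and Main Results

**Theorem 3 (Upper Bound).** An approximate solution of (1), computable in polynomial time, has ratio at most $5p$ for every $S$ and $G$.

*Proof:* See Appendix E. □

Although (1) uses only two eigenvalues of $S^{-1}\Sigma$, no efficient method improves on its exponent.

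**Theorem 4 (Lower Bound).** For every fixed $\epsilon\in(0,1)$, fitting with ratio $p^{1-\epsilon}$ is NP-hard.

*Proof:* See Appendix F. □

**Remark:** The instances in Theorem 4 have polynomial bit length. Unlike those of Section 3, they have large degrees and exponentially large condition numbers.

## 5 Discussions and Extensions

### 5.1 Agnostic Learning from Samples

A learner receives $G$, an accuracy $\zeta\in(0,1]$, and independent samples from $\mathcal N(0,S)$. The matrix $S$ is unknown, satisfies $2^{-b}I\preceq S\preceq2^bI$ for a given $b$, and need not belong to $\mathcal P(G)$. The learner is *$\alpha$-agnostic* if, with probability at least $2/3$, it returns $\Sigma\in\mathcal P(G)$ with
$$D(S,\Sigma)\le\alpha\,\mathrm{OPT}(S,G)+\zeta .$$
It is *efficient* if it reads the samples bit by bit and runs in time $\mathrm{poly}(p,b,1/\zeta)$.

**Corollary 1 (Statistical and Computational Factors).**

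a) The MLE is $(1+\zeta)$-agnostic with $\mathrm{poly}(p/\zeta)$ samples.

b) There is an efficient $6p$-agnostic learner.

c) For fixed $\epsilon\in(0,1)$, there is no efficient $p^{1-\epsilon}$-agnostic learner unless NP = RP.

*Proof:* See Appendix G. □

### 5.2 Mixed Graphs and Seemingly Unrelated Regressions

Covariance graph models are special cases of Gaussian ancestral graph models [17], bow-free path diagrams [7] and linear covariance models [2]. Our hardness results apply to each of these classes. In particular, computing the likelihood score of one given ancestral graph is NP-hard, before any search over graphs.

In Zellner's seemingly unrelated regressions [21] with one regressor per equation, $Y_j=\beta_jX_j+\xi_j$ and the covariance of $\xi$ is unrestricted. The MLE minimizes the log-determinant of the residual covariance over $\beta$. This is exactly the minimization analyzed in Appendix D. It is therefore NP-hard, even with additive error a small constant times the number of equations.

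## 6 Proof Outline

For Theorem 1, we join switches along a path by weak links. Exact sign symmetries produce exponentially many maximizers, whose inverses have entries $s_us_vK_{uv}$ for arbitrary signs $s_u$. A much smaller perturbation of $S$ then selects the signs of a maximum cut.

For Theorem 2, we place one switch at each node of a graph of maximum degree three and correlate neighboring switches weakly. All parameters except the regression coefficients can be eliminated exactly. The second-order term of the remaining log-determinant counts cut edges, and the remainder is small uniformly in the coefficients.

For Theorem 4, we first show that a nearly singular $S$ lets the graph impose orthogonality between arbitrary linear forms. We use this to make covariance blocks Toeplitz, so that each block holds the moments of a measure. Linear equations between the moments describe mass that starts at zero, takes steps $\pm a_i$ (suitably scaled), and returns to zero. A solution of Partition gives point masses, and hence few large eigenvalues. Conversely, few large eigenvalues force the measures to be nearly atomic, and the moment equations then force a true solution.

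## 7 Conclusion

We showed that maximum likelihood in covariance graph models is NP-hard already for tridiagonal matrices, and that its best polynomial-time approximation ratio is $p^{1\pm o(1)}$ unless P = NP. These are worst-case statements, and they are consistent with the good behavior of local methods on large samples from the model. The optimal ratio for well-conditioned inputs remains open.

# Appendix

## A Properties of the Divergence

Let $t_1,\dots,t_p$ be the eigenvalues of $S^{-1}\Sigma$. Then
$$D(S,\Sigma)=\sum_i\phi(t_i),\qquad \phi(t)=\log t+1/t-1\ge0 .$$

**Lemma 1.**

a) $\operatorname{tr}(\Sigma^{-1}S)\le2D(S,\Sigma)+2p$.

b) If $D(S,\Sigma)\le\Lambda$, then $S/(2\Lambda+2)\preceq\Sigma\preceq e^{\Lambda+1}S$. In particular, sublevel sets are compact and $\mathrm{OPT}$ is attained.

c) $D$ does not increase when both distributions undergo the same linear map and the same addition of independent noise.

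*Proof:* Parts (a) and (b) follow from $\phi(t)\ge\frac1{2t}-1$ and $\phi(t)\ge\log t-1$. Part (c) is the data processing inequality. □

## B Characterization of the Likelihood with Pendant Nodes

Let $H$ be a graph on $Y_1,\dots,Y_k$, and form $G$ by attaching a leaf $X_j$ to each $Y_j$. Let $S$ be the covariance of $(X,Y)$ when $X\sim\mathcal N(0,I)$ and $Y=\Gamma X+\xi$, with independent $\xi\sim\mathcal N(0,\Psi)$. Put
$$R(\beta)=\Psi+(\Gamma-\operatorname{diag}\beta)(\Gamma-\operatorname{diag}\beta)^T .$$

**Lemma 2.** The laws $X\sim\mathcal N(0,\Delta)$, $Y\mid X\sim\mathcal N(\operatorname{diag}(\beta)X,\Omega)$, with $\Delta$ positive diagonal, $\beta\in\mathbb R^k$ and $\Omega\in\mathcal P(H)$, parametrize $\mathcal P(G)$ diffeomorphically. In these coordinates,
$$D(S,\Sigma)=D(I,\Delta)+D(R(\beta),\Omega)+\log\det R(\beta)-\log\det\Psi. \tag{2}$$

*Proof:* Membership in $\mathcal P(G)$ means that $\Sigma_{XX}$ and $\Sigma_{YX}$ are diagonal and that $\Sigma_{YY}$ has the zeros of $H$. The Schur complement $\Omega$ then differs from $\Sigma_{YY}$ only on the diagonal. This gives the parametrization.

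Under $S$, the vector $Y-\operatorname{diag}(\beta)X$ has covariance $R(\beta)$. Factoring the density gives $f(S,\Sigma)=f(I,\Delta)+f(R(\beta),\Omega)$. Since $\det S=\det\Psi$, (2) follows. □

The switch is the case $\Gamma=\Gamma_\square=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ and $\Psi=3I$. Here
$$R_\square(\beta)=\begin{pmatrix}7+\beta_1^2&-2(\beta_1+\beta_2)\\-2(\beta_1+\beta_2)&7+\beta_2^2\end{pmatrix},\qquad
\det R_\square(\beta)=48+3(\beta_1-\beta_2)^2+(\beta_1\beta_2-1)^2. \tag{3}$$

**Lemma 3.** The switch has optimal value $\log(16/3)$, attained exactly at $\Sigma^\pm$. There is $c>0$ such that every feasible $\Sigma$ satisfies
$$D(S_\square,\Sigma)-\log(16/3)\ge c\min\{1,\ \|\Sigma-\Sigma^+\|_F^2,\ \|\Sigma-\Sigma^-\|_F^2\}.$$

*Proof:* By (2) and (3), the minimizers are $\Delta=I$, $\beta=\pm(1,1)$, $\Omega=R_\square(\beta)$. These are $\Sigma^\pm$. Near either point, the quantities $\Delta-I$, $\Omega-R_\square(\beta)$, $\beta_1-\beta_2$ and $\beta_1\beta_2-1$ are smooth local coordinates. The excess in (2) is at least a constant times the sum of their squares. Away from the two points, the bound follows from compactness of sublevel sets. □

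## C Proof of Theorem 1

We reduce from Max-Cut, which is NP-hard [13]. Let $F$ be a graph on $\{1,\dots,N\}$. By adding isolated nodes we may assume that $N$ exceeds any fixed constant. In this appendix, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Step 1: The decoupled instance.** Arrange switches $0,\dots,N$ along a path, with a connector $W_v$ between switches $v-1$ and $v$. Thus $p=5N+4$, and $W_v$ is adjacent to $X_2^{v-1}$ and $X_1^v$. Call these $2N$ edges *links*. Set
$$S^0=\operatorname{diag}(S_\square,1,S_\square,\dots,1,S_\square),\qquad \Sigma^0=\operatorname{diag}(\Sigma^+,1,\Sigma^+,\dots,1,\Sigma^+).$$
Partition the variables into the groups $\{Y_1^{v-1},X_2^{v-1},W_v,X_1^v,Y_2^v\}$ for $v=0,\dots,N+1$, omitting variables that do not exist. For $s\in\{\pm1\}^{N+2}$, let $U_s$ be the diagonal matrix equal to $s_v$ on group $v$. Then $U_sS^0U_s=S^0$. In $U_s\Sigma^0U_s$, switch $v$ has sign $s_vs_{v+1}$, so all combinations of switch signs occur.

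For $\Sigma\in\mathcal P(G)$, let $e(\Sigma)=f(S^0,\Sigma)-f(S^0,\Sigma^0)$. We claim that $e(\Sigma)\ge0$ and that
$$e(\Sigma)\le c\quad\Longrightarrow\quad\min_s\|\Sigma-U_s\Sigma^0U_s\|_F^2\le C\,e(\Sigma). \tag{4}$$
Let $Z$ collect the switch variables. Distinct switches are non-adjacent, so $\Sigma_{ZZ}$ is block diagonal, with blocks $\Sigma_v$. Write $W\mid Z\sim\mathcal N(BZ,\Omega)$ under $\Sigma$. The chain rule gives
$$e(\Sigma)=\sum_v\big[D(S_\square,\Sigma_v)-\log(16/3)\big]+D(I,\Omega)+\operatorname{tr}(\Omega^{-1}BS^0_{ZZ}B^T).$$
Every term is nonnegative. If $e(\Sigma)\le c$, Lemma 3 bounds $\sum_v\min_\pm\|\Sigma_v-\Sigma^\pm\|_F^2$ by $Ce(\Sigma)$. The last two terms give the same bound for $\|\Omega-I\|_F^2$ and $\|B\|_F^2$. Since $\Sigma_{WZ}=B\Sigma_{ZZ}$, $\Sigma_{WW}=\Omega+B\Sigma_{ZZ}B^T$ and $\|\Sigma_{ZZ}\|\le C$, we obtain (4).

**Step 2: Localization.** By (4), the Hessian of $f(S^0,\cdot)$ at $\Sigma^0$ is at least $c$ on symmetric tridiagonal matrices. When the spectra of $S$ and $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, the second and third derivatives of $f$ in $\Sigma$ are bounded in Frobenius norm, independently of $p$. The Hessian is also Lipschitz in $S$ in spectral norm.

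Hence there is a Frobenius ball $\mathcal B$ of symmetric tridiagonal matrices, centered at $\Sigma^0$ and of constant radius, with the following property. Whenever
$$\|S-S^0\|\le\theta:=3p^{-2}, \tag{5}$$
the Hessian of $f(S,\cdot)$ lies between $c$ and $C$ on $\mathcal B$.

Under (5), Lemma 1(a), $S^0\succeq I/3$ and $D(S^0,\Sigma^0)\le p$ give
$$|f(S,\Sigma)-f(S^0,\Sigma)|\le3\theta\operatorname{tr}(\Sigma^{-1}S^0)\le6\theta\,(e(\Sigma)+2p).$$
Comparing a global minimizer $\Sigma$ of $f(S,\cdot)$ with $\Sigma^0$ yields $e(\Sigma)\le48\theta p=O(1/p)$. By (4), every global minimizer is within $O(p^{-1/2})$ of some $U_s\Sigma^0U_s$. In particular, it lies in the interior of $U_s\mathcal BU_s$.

**Step 3: Activating the links.** Let $A$ be the adjacency matrix of the links and put $S^1=S^0+p^{-2}A$. Each link lies within a group, so $U_sS^1U_s=S^1$. By Step 2, $f(S^1,\cdot)$ has a global minimizer $\Sigma^*$ in the interior of $\mathcal B$. Write $f^*$ for its value and $K^*=(\Sigma^*)^{-1}$. By strong convexity, projected gradient descent on $\mathcal B$ computes $\Sigma^*$ and $f^*$ to $k$ bits in time $\mathrm{poly}(p,k)$.

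Let $(i,i+1)$ be a link. Let $\Sigma'\in\mathcal B$ be obtained from $\Sigma^*$ by setting this entry and its transpose to zero, and let $K=(\Sigma')^{-1}$. Both $K$ and $S^0$ are block diagonal across the link. The derivative of $f(S^1,\cdot)$ in this entry at $\Sigma'$ is therefore
$$2(K-KS^1K)_{i,i+1}=-2p^{-2}K_{ii}K_{i+1,i+1}.$$
Its magnitude is at least $cp^{-2}$, whereas the derivative vanishes at $\Sigma^*$. The upper bound on the Hessian gives $|\Sigma^*_{i,i+1}|\ge cp^{-2}$. On the other edges $|\Sigma^*_{i,i+1}|\ge1/2$, because $\Sigma^*$ is close to $\Sigma^0$.

For $i<j$, the cofactor formula for a tridiagonal matrix now gives
$$|K^*_{ij}|=\frac{\det\Sigma^*_{[1,i-1]}\ \det\Sigma^*_{[j+1,p]}}{\det\Sigma^*}\prod_{l=i}^{j-1}|\Sigma^*_{l,l+1}|\ \ge\ (cp^{-2})^p\ \ge\ p^{-3p},$$
where subscripts in brackets denote principal submatrices.

**Step 4: Encoding the cut.** Compute a symmetric rational matrix $E$, supported on the pairs $(W_u,W_v)$ with $uv\in F$, such that
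$$|E_{W_uW_v}K^*_{W_uW_v}-1|\le1/(10N^2).$$
This takes polynomial time by Step 3, and $\|E\|_F\le p^{4p}$. Put $\eta=p^{-10p}$ and $S=S^1+\eta E$. Then (5) holds and $\frac13I\preceq S\preceq8I$.

For $\Sigma\in\mathcal B$, let $x=\|\Sigma-\Sigma^*\|_F$. Then
$$f(S,U_s\Sigma U_s)=f(S^1,\Sigma)+\eta\operatorname{tr}(U_s\Sigma^{-1}U_sE)\ \ge\ f^*+\eta\operatorname{tr}(U_sK^*U_sE)+cx^2-C\eta\|E\|_F\,x,$$
with equality when $x=0$. The last two terms sum to at least $-C\eta^2\|E\|_F^2\ge-\eta/10$. Also, $\operatorname{tr}(U_sK^*U_sE)$ is within $1/10$ of $2\sum_{uv\in F}s_us_v$. By Step 2,
$$\Big|\min_{\Sigma\in\mathcal P(G)}f(S,\Sigma)-f^*-\eta\big(2|F|-4\,\mathrm{mc}(F)\big)\Big|\le\eta/5 .$$
A solution with additive error $\eta$ therefore determines the integer $\mathrm{mc}(F)$. □

## D Proof of Theorem 2

We use the following result [1, 3]. There is $\gamma\in(0,1)$ such that, given a graph $F$ with $N$ nodes and maximum degree three and an integer $k$, it is NP-hard to distinguish $\mathrm{mc}(F)\ge k$ from $\mathrm{mc}(F)\le k-\gamma N$.

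**Construction.** Let $A$ be the adjacency matrix of $F$, let $J=\operatorname{diag}(1,-1)$, and let $\theta\in(0,\gamma/400]$ be a rational constant fixed below. Apply Appendix B with
$$\Gamma=I_N\otimes\Gamma_\square,\qquad\Psi=3I+\theta\,A\otimes J .$$
The graph $H$ joins $(v,1)$ to $(v,2)$, and joins $(u,j)$ to $(v,j)$ for $uv\in F$ and $j=1,2$. So $G$ has $p=4N$ nodes and maximum degree five. The entries of $S$ lie in $\{0,1,2,7,\pm\theta\}$. Up to reordering, $S$ is within $3\theta$ of $I_N\otimes S_\square$ in spectral norm, so its eigenvalues lie in $[1/3,8]$.

Write $\beta=(\beta_v)_v$ with $\beta_v\in\mathbb R^2$. Then $R(\beta)=R_0+\theta A\otimes J$, where $R_0$ is block diagonal with blocks $R_\square(\beta_v)\succeq3I$. Thus $R(\beta)\in\mathcal P(H)$ for every $\beta$, and (2) gives
$$\mathrm{OPT}(S,G)=\min_\beta\log\det R(\beta)-\log\det\Psi .$$

**A uniform expansion.** Define
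$$h(\beta_v)=\log\frac{\det R_\square(\beta_v)}{48}\ge0,\qquad w(\beta_u,\beta_v)=\operatorname{tr}\big(R_\square(\beta_u)^{-1}JR_\square(\beta_v)^{-1}J\big)\in[0,2/9].$$
The matrix $M=R_0^{-1/2}(A\otimes J)R_0^{-1/2}$ has order $2N$. It satisfies $\|M\|\le1$, $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=2\sum_{uv\in F}w(\beta_u,\beta_v)$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, every $\beta$ satisfies
$$\Big|\log\det R(\beta)-N\log48-\sum_vh(\beta_v)+\theta^2\sum_{uv\in F}w(\beta_u,\beta_v)\Big|\le2N\theta^3. \tag{6}$$

If $\beta_v=s_v(1,1)$ with $s_v=\pm1$, then $h(\beta_v)=0$ and $R_\square(\beta_v)^{-1}=\frac1{12}\left(\begin{smallmatrix}2&s_v\\s_v&2\end{smallmatrix}\right)$. At such points,
$$w(\beta_u,\beta_v)=\frac{8-2s_us_v}{144}=\frac1{24}+\frac{\mathbf 1\{s_u\ne s_v\}}{36}. \tag{7}$$
Put $V=N\log48-\log\det\Psi-\theta^2|F|/24$. Choosing the signs of a maximum cut gives
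$$\mathrm{OPT}\le V-\theta^2\,\mathrm{mc}(F)/36+2N\theta^3. \tag{8}$$

**Rounding.** For arbitrary $\beta_v$, let $s_v(1,1)$ be the nearer of the points $\pm(1,1)$. By (3), the sets $\{h\le\tau\}$ shrink to these two points as $\tau\to0$. Fix a constant $\tau>0$ such that $w(\beta_u,\beta_v)$ is within $\gamma/200$ of the right side of (7) whenever $h(\beta_u),h(\beta_v)\le\tau$. Now fix $\theta$ so that also $\theta^2\le\tau$.

A node with $h(\beta_v)>\tau$ meets at most three edges. Their total contribution to $\theta^2\sum w$ is at most $\frac23\theta^2<h(\beta_v)$. Since $|F|\le3N/2$, (6) gives
$$\mathrm{OPT}\ge V-\theta^2\,\mathrm{mc}(F)/36-\tfrac3{400}\gamma\theta^2N-2N\theta^3. \tag{9}$$

By (8) and (9), the optimal values in the two cases are separated by at least
$$\theta^2N\Big(\frac\gamma{36}-\frac{3\gamma}{400}-4\theta\Big)\ge\frac{\gamma\theta^2N}{100}.$$
The theorem follows with $c=\gamma\theta^2/800$. □

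## E Proof of Theorem 3

If $S\in\mathcal P(G)$, return $S$. Otherwise let $e^u$ be the optimal value of (1), and take a non-edge with $S_{ij}\ne0$. The constraint $0\preceq\Sigma-S\preceq(\rho-1)S$ gives $|S_{ij}|\le(\rho-1)\sqrt{S_{ii}S_{jj}}$. Hence $u\ge2^{-\mathrm{poly}}$, where the polynomial is in the input length.

After adding a bound $\rho\le2^{\mathrm{poly}}$, the feasible set is bounded. It contains a ball of radius $2^{-\mathrm{poly}}$, in the free coordinates, around a point with $\Sigma=2(\operatorname{tr}S)I$. The ellipsoid method [15] therefore finds a feasible rational pair $(\Sigma,\rho)$ with $\log\rho\le1.1u$ in polynomial time.

Let $\psi(x)=\phi(e^x)=x+e^{-x}-1$. The output satisfies $D(S,\Sigma)\le p\,\psi(1.1u)$.

Let $\widehat\Sigma$ be an MLE, and let $t_{\min},t_{\max}$ be the extreme eigenvalues of $S^{-1}\widehat\Sigma$. The pair $(\widehat\Sigma/t_{\min},\,t_{\max}/t_{\min})$ is feasible for (1). So $t_{\max}\ge e^{u/2}$ or $t_{\min}\le e^{-u/2}$. Since $\psi(-x)\ge\psi(x)$ for $x\ge0$, we get $\mathrm{OPT}\ge\psi(u/2)$.

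Finally, $\psi'$ is concave and $\psi'(0)=0$, so $\psi(ax)\le a^2\psi(x)$ for $a\ge1$ and $x\ge0$. Thus $D(S,\Sigma)\le2.2^2\,p\,\mathrm{OPT}\le5p\,\mathrm{OPT}$. □

## F Proof of Theorem 4

### F.1 Orthogonality Between Linear Forms

Let $S_0\succ0$ be a rational $q\times q$ matrix. Let $B$ be a rational $p\times q$ matrix with rows $b_i^T$, whose first $q$ rows form the identity. For a graph $G$ on $\{1,\dots,p\}$, define
$$\mathcal L=\{Q=Q^T:\ b_i^TQb_j=0\text{ for all non-edges }ij\},\qquad\mathrm{OPT}_{\mathcal L}=\inf_{Q\in\mathcal L,\ Q\succ0}D(S_0,Q).$$

**Lemma 4.** Given these data and an integer $\Lambda$ in unary, one can compute $\eta>0$ in polynomial time such that $S=BS_0B^T+\eta I$ satisfies:

a) $\mathrm{OPT}(S,G)\le\mathrm{OPT}_{\mathcal L}$.

b) If $\mathrm{OPT}(S,G)\le\Lambda$, then $\mathrm{OPT}_{\mathcal L}\le\Lambda+1$.

*Proof:* If $Q\in\mathcal L$ is positive definite, then $BQB^T+\eta I\in\mathcal P(G)$. Part (a) follows from Lemma 1(c).

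For (b), let $K$ denote bounds of size $2^{\mathrm{poly}}$ in the input length that do not depend on $\eta\in(0,1]$. Take $\Sigma\in\mathcal P(G)$ with $D(S,\Sigma)\le\Lambda$. For a random vector $X\in\mathbb R^p$, let $Z$ be its first $q$ coordinates, and let $Q$ be the covariance of $Z$ under $\Sigma$.

Under $S$, the variance of $X_i-b_i^TZ$ is at most $\eta(1+\|b_i\|^2)$. By Lemma 1(b), its variance under $\Sigma$ is at most $K\eta$, and $\|\Sigma\|\le K$. Cauchy–Schwarz gives
$$|b_i^TQb_j-\Sigma_{ij}|\le K\sqrt\eta .$$
So $Q$ violates each equation of $\mathcal L$ by at most $K\sqrt\eta$. The nonzero singular values of this rational linear system are at least $1/K$. Hence some $Q'\in\mathcal L$ satisfies $\|Q-Q'\|\le K\sqrt\eta$.

Lemma 1(c) gives $D(S_0+\eta I,Q)\le\Lambda$. By Lemma 1(b), the spectra of $S_0$ and $Q$ lie in $[1/K,K]$. On such matrices $D$ is Lipschitz with constant $2^{\mathrm{poly}}$. Taking $\eta=2^{-\mathrm{poly}}$ small enough gives $Q'\succ0$ and $D(S_0,Q')\le\Lambda+1$. □

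### F.2 Construction

We reduce from Partition [13]: given positive integers $a_1,\dots,a_m$, it is NP-hard to decide whether $\sum_i\pm a_i=0$ for some choice of signs. Put $M=2\sum_ia_i$ and $\alpha_i=a_i/M$. Let $r\ge2$ be an integer, polynomial in $m$, to be fixed in Section F.4.

For a finite nonnegative measure $\mu$ on $[-1,1]$, define
$$T(\mu)_{jk}=\int\cos\big((j-k)\arccos x\big)\,d\mu(x),\qquad -r\le j,k\le r .$$
Its first row lists the integrals of the Chebyshev polynomials of degree at most $2r$. By the Carathéodory–Toeplitz theorem [14], every real symmetric positive semidefinite Toeplitz matrix of order $2r+1$ equals $T(\mu)$ for some such $\mu$. For a point mass $\delta_x$, the matrix $T(\delta_x)$ has rank at most two. For any probability measure, $\|T(\mu)\|\le2r+1$.

Write $\mu\equiv\nu$ if $\mu$ and $\nu$ have the same moments of degrees $0,\dots,2r$, and let $\tau_a$ denote translation by $a$. Let $\lambda_0$ be uniform on $[-\frac12,\frac12]$, and set
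$$\lambda_i=\tfrac12(\tau_{\alpha_i}\lambda_{i-1}+\tau_{-\alpha_i}\lambda_{i-1}).$$
These measures are supported in $[-1,1]$. Their moments up to degree $2r$ are rational and computable in polynomial time.

Consider block diagonal matrices of order $q=2m(2r+1)+1$ of the form
$$Q=\operatorname{diag}\big(s,\ T(\mu_1^+),T(\mu_1^-),\dots,T(\mu_m^+),T(\mu_m^-)\big).$$
For $1\le i\le m$, the mass entering and leaving step $i$ is
$$\rho_i=\mu_i^++\mu_i^-,\qquad\sigma_i=\tau_{\alpha_i}\mu_i^++\tau_{-\alpha_i}\mu_i^- .$$
Put $s'=\rho_1(\mathbb R)-s$, $\sigma_0=s\delta_0+s'\lambda_0$ and $\rho_{m+1}=s\delta_0+s'\lambda_m$. We impose
$$\sigma_i\equiv\rho_{i+1},\qquad i=0,\dots,m. \tag{10}$$
These are at most $q$ homogeneous rational linear equations in the first rows of the blocks, with $s$ counted as a block. Let $\mathcal L$ be the space of symmetric block diagonal matrices with Toeplitz blocks that satisfy them.

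**Lemma 5.** The space $\mathcal L$ has a representation as in Section F.1 with $p\le50mr$, computable in polynomial time.

*Proof:* Regard $Q$ as a bilinear form, and call two linear forms orthogonal if $Q$ vanishes on the pair. The nodes of $G$ are the forms listed below, and its non-edges are the listed orthogonal pairs.

First take the $q$ coordinates, and require coordinates in different blocks to be orthogonal.

Next, number the coordinates of a block $Z_0,\dots,Z_{2r}$. For each $l\in\{2r-1,2r\}$ and all $0\le j,k\le l$, require $Z_j+Z_{l-j}$ to be orthogonal to $Z_k-Z_{l-k}$. Adding the equations for $(j,k)$ and $(k,j)$ gives $Q_{jk}=Q_{l-j,l-k}$. The two values of $l$ together give $Q_{jk}=Q_{j+1,k+1}$. Conversely, symmetric Toeplitz blocks satisfy all these requirements. This step uses at most $4q$ forms.

Finally, let $Z_{b,k}$ be coordinate $k$ of block $b$. For block diagonal $Q$, an equation $\sum_{b,k}u_{b,k}Q_{(b,0),(b,k)}=0$ says that $\sum_bZ_{b,0}$ is orthogonal to $\sum_{b,k}u_{b,k}Z_{b,k}$. So (10) needs at most $q+1$ further forms. In total, $p\le7q\le50mr$. □

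### F.3 The Gap

Let $S_0=\operatorname{diag}(1,\omega I_{q-1})$, where $\omega=e^{-L}$ is a negative power of two.

**Lemma 6.** One can choose $L\ge24$, of size polynomial in $r$ and the length of the Partition instance, such that:

a) If the instance has a solution, then $\mathrm{OPT}_{\mathcal L}\le3mL$.

b) Otherwise, $\mathrm{OPT}_{\mathcal L}>rL/3$.

*Proof:* Throughout, $K$ denotes bounds of size $2^{\mathrm{poly}}$ in $r$ and the instance length. They may change between occurrences, but they do not depend on $L$.

*Part (a).* Each $T(\lambda_i)$ is positive definite, since $\lambda_i$ has infinite support. It is also rational with polynomial bit length. Hence the smallest eigenvalue $\kappa$ among these matrices is at least $1/K$.

Let $x_0=0,x_1,\dots,x_m=0$ be the partial sums of the $\pm\alpha_i$ in a solution. Take $s=1$ and $\mu_i^\pm=(\omega/\kappa)\lambda_{i-1}$. Then add $\delta_{x_{i-1}}$ to the one of $\mu_i^\pm$ whose sign is used at step $i$. This gives $s'=2\omega/\kappa$ and $\sigma_i=\rho_{i+1}=\delta_{x_i}+s'\lambda_i$, so (10) holds.

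The resulting $Q$ satisfies $Q\succeq S_0$, and $\phi(t)\le\log t$ for $t\ge1$. The point masses contribute total rank at most $2m$. Therefore
$$D(S_0,Q)\le\log\frac{\det Q}{\det S_0}\le q\log\frac{2r+1}{\kappa}+2m\log\Big(1+\frac{2r+1}\omega\Big)\le2mL+\log K .$$
This is at most $3mL$ once $L\ge\log K$.

*Part (b).* By Lemma 1(b), a finite infimum is attained. So suppose that there is no solution and that some positive definite $Q\in\mathcal L$ has $D(S_0,Q)\le rL/3$. Represent its blocks by measures $\mu_i^\pm$. Lemma 1(b) gives
$$s\ge1/(rL). \tag{11}$$

**A polynomial that is small on all the measures.** An eigenvalue of a Toeplitz block that exceeds $\sqrt\omega$ contributes more than $L/2-1\ge L/3$ to $D(S_0,Q)$. All the blocks together thus have fewer than $r$ such eigenvalues.

The vectors $v=(v_{-r},\dots,v_r)$ with $v_{-k}=v_k$ and $v_r=0$ form a space of dimension $r$. Choose a unit vector in this space orthogonal to all the corresponding eigenvectors. Define a polynomial $P$ of degree at most $r-1$ by $P(\cos\vartheta)=\sum_kv_k\cos k\vartheta$. Then
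$$\int P^2\,d\mu_i^\pm=v^TT(\mu_i^\pm)v\le\sqrt\omega .$$
By Parseval's identity, $|P(x_*)|\ge1$ for some $x_*\in[-1,1]$.

We replace $P$ by a monic polynomial with real roots. For each complex root $z$ of $P$, let $\xi$ be the point of $[-2,2]$ nearest to $z$. For $x\in[-2,2]$ we have $|x-z|\ge|x-\xi|$, and so
$$\frac{|x-z|}{|x_*-z|}\ge\frac{|x-z|}{|x-z|+3}\ge\frac{|x-\xi|}{|x-\xi|+3}\ge\frac{|x-\xi|}7 .$$
Let $\Pi$ be the monic polynomial of degree $r$ whose roots are these points $\xi$, with multiplicity, and whose remaining roots are zero. Then $\Pi(0)=0$. Multiplying the inequalities gives $|\Pi|\le7^r|P|$ on $[-2,2]$. Hence $\int\Pi^2d\rho_i\le K\sqrt\omega$ for $1\le i\le m$.

Equation (10) with $i=0$ now gives
$$s'\int\Pi^2\,d\lambda_0=\int\Pi^2\,d\rho_1 .$$
At least half of $[-\frac12,\frac12]$ is at distance at least $1/(4r)$ from every root of $\Pi$. So $\int\Pi^2d\lambda_0\ge\frac12(4r)^{-2r}$, and $0\le s'\le K\sqrt\omega$. All the measures in (10) are therefore nonnegative and supported in $[-2,2]$. Using (10), and the bound on $s'$ for $\rho_{m+1}$, we get
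$$\int\Pi^2\,d\sigma_i=\int\Pi^2\,d\rho_{i+1}\le K\sqrt\omega,\qquad i=0,\dots,m. \tag{12}$$

**Following the mass.** Let $A_i=\{\pm\alpha_1\pm\dots\pm\alpha_i\}$, with $A_0=\{0\}$, and define
$$g_i(x)=\sum_{y\in A_i}\chi\big(M(x-y)\big),\qquad \chi(u)=\Big(\frac{\sin\pi u}{\pi u}\Big)^2=\int_{-1}^1(1-|t|)\cos(2\pi tu)\,dt .$$
Then $0\le g_i\le2^m$ and $g_0(0)=1$. Since there is no solution, $My$ is a nonzero integer for every $y\in A_m$, so $g_m(0)=0$. Moreover $A_{i-1}\pm\alpha_i\subseteq A_i$, so $g_i(x\pm\alpha_i)\ge g_{i-1}(x)$. Thus
$$\int g_{i-1}\,d\rho_i\le\int g_i\,d\sigma_i,\qquad i=1,\dots,m. \tag{13}$$

The integral formula for $\chi$ gives $|g_i^{(2r)}|\le2^m(2\pi M)^{2r}\le K$. Let $h_i$ be the Hermite interpolant of $g_i$ at the $2r$ roots of $\Pi^2$, counted with multiplicity. It has degree less than $2r$, and the interpolation remainder formula gives $|g_i-h_i|\le K\Pi^2$. By (10), $h_i$ has the same integral under $\sigma_i$ and $\rho_{i+1}$. So (12) yields
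$$\int g_i\,d\sigma_i\le\int g_i\,d\rho_{i+1}+K\sqrt\omega,\qquad i=0,\dots,m. \tag{14}$$

Alternating (14) and (13), we obtain
$$s\le\int g_0\,d\sigma_0\le\int g_m\,d\rho_{m+1}+K\sqrt\omega\le2^ms'+K\sqrt\omega\le Ke^{-L/2}.$$
Since $K$ does not depend on $L$, this contradicts (11) for a sufficiently large polynomial $L$. □

### F.4 Proof of the Theorem

Apply Lemma 4 to the representation in Lemma 5, with $\Lambda=\lfloor rL/3\rfloor-1\ge rL/4$. By Lemma 6, the resulting instance satisfies
$$\mathrm{OPT}(S,G)\le3mL\ \text{ if Partition has a solution},\qquad\mathrm{OPT}(S,G)>rL/4\ \text{ otherwise}. \tag{15}$$
Take $r=\lceil(1200m^2)^{1/\epsilon}\rceil$. For fixed $\epsilon$, the construction runs in polynomial time. Since $p\le50mr$,
$$3mL\,p^{1-\epsilon}\le150m^2r^{1-\epsilon}L\le rL/8 .$$
An algorithm with ratio $p^{1-\epsilon}$ therefore separates the two cases in (15). □

## G Proof of Corollary 1

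Let $\theta\le1/100$. With $O(p/\theta^2)$ samples, the sample covariance $\widehat S$ satisfies $(1-\theta)S\preceq\widehat S\preceq(1+\theta)S$ with probability at least $0.9$ [19, Section 4.7]. After adjusting the constant, this remains true for samples rounded to $\mathrm{poly}(p,b,1/\theta)$ bits. On this event, Lemma 1(a) gives, for every $\Sigma\succ0$,
$$|D(\widehat S,\Sigma)-D(S,\Sigma)|\le\theta\operatorname{tr}(\Sigma^{-1}S)+2\theta p\le2\theta D(S,\Sigma)+4\theta p .$$
So any $\Sigma$ with ratio $\alpha$ for $\widehat S$ satisfies
$$(1-2\theta)D(S,\Sigma)\le\alpha(1+2\theta)\,\mathrm{OPT}(S,G)+4(\alpha+1)\theta p .$$
Take $\theta=\zeta/(100\alpha p)$. The choice $\alpha=1$ gives (a). The choice $\alpha=5p$, with Theorem 3, gives (b).

For (c), run the learner with $\zeta=1$ on the instance of Section F.4, for which $b$ is polynomial. The learner reads polynomially many bits of its samples. These can be generated from the rational matrix $S$ with negligible error in total variation.

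Accept if the output lies in $\mathcal P(G)$ and a numerical evaluation certifies that $D(S,\Sigma)<rL/4$. By (15), an instance without a solution is never accepted. For an instance with a solution, the output has $D(S,\Sigma)\le rL/8+1$ with probability greater than $1/2$, and is then accepted. Hence Partition lies in RP. □

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[2] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1, 1973.

[3] P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[4] S. Chaudhuri, M. Drton and T. S. Richardson. Estimation of a covariance matrix with zeros. *Biometrika*, 94, 2007.

[5] D. R. Cox and N. Wermuth. Linear dependencies represented by chain graphs. *Statistical Science*, 8, 1993.

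[6] A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

[7] M. Drton, M. Eichler and T. S. Richardson. Computing maximum likelihood estimates in recursive linear models with correlated errors. *JMLR*, 10, 2009.

[8] M. Drton and T. S. Richardson. A new algorithm for maximum likelihood estimation in Gaussian graphical models for marginal independence. *UAI*, 2003.

[9] M. Drton and T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 91, 2004.

[10] M. Drton and T. S. Richardson. Graphical methods for efficient likelihood inference in Gaussian covariance models. *JMLR*, 9, 2008.

[11] M. E.-Nagy, M. Laurent and A. Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In *Discrete Geometry and Optimization*, Springer, 2013.

[12] M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

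[13] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[14] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[15] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] G. Kauermann. On a dualization of graphical Gaussian models. *Scandinavian Journal of Statistics*, 23, 1996.

[17] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

[18] B. Sturmfels, S. Timme and P. Zwiernik. Estimating linear covariance models with numerical nonlinear algebra. *Algebraic Statistics*, 11, 2020.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[21] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *JASA*, 57, 1962.

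[22] P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B*, 79, 2017.
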